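# OPTIMIZATION OF NONLINEAR EVOLUTION EQUATIONS UNDER TIME-VARYING DISTURBANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let the disturbance in Papageorgiou's strongly monotone control system depend on time. The state space is UMD, and the compact parameter space is metrized so that stationary states depend on the parameter in a Lipschitz way. We prove that states and optimal values are continuous on the disturbances with a given concave modulus of continuity $\omega$, for all such systems, if and only if $\int_0^1\omega(\tau)^2\tau^{-2}d\tau<\infty$. The proof rests on a criterion for passing from elliptic to parabolic G-convergence, which is also necessary for homogeneous potential operators of $p$-Laplacian type. For periodic operators of this type with a nontrivial cell problem, we characterize the time-dependent periods that preserve the homogenized equation.

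*AMS subject classification:* 49J35, 49K40, 35B27, 47J35.

*Key words and phrases:* G-convergence, min-max problem, corrector, square Dini condition, Riesz product, homogenization.

## 1. Introduction

Papageorgiou [14] studied controlled evolution equations whose monotone operator depends G-continuously on a parameter $\lambda\in E$. The parameter represents noise, but it is constant in time. We ask how fast the noise may move before the stability results of [14] fail.

On $T=[0,b]$ and an evolution triple $(X,H,X^*)$, consider

$$\left\{\begin{array}{c}\dot x(t)+A(t,x(t),\lambda(t))=f(t,x(t),\lambda(t))u(t)\ \text{ a.e.},\\ x(0)=x_0(\lambda(0)),\quad u(t)\in U(t)\ \text{ a.e.}\end{array}\right\}\tag{1}$$

Here $(E,d)$ is a compact metric space. The disturbance belongs to the space $\Lambda$ of Borel maps $T\to E$, with the uniform metric $d_\infty$. Write $S_U$ for the measurable selections of $U$ and $x(\lambda,u)$ for the state, and put

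$$J(\lambda,u)=\int_0^bL(t,x(\lambda,u)(t),\lambda(t),u(t))\,dt.$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Let

$$\Lambda_\omega=\{\lambda\in\Lambda:\ d(\lambda(t),\lambda(s))\le\omega(|t-s|)\text{ for all }t,s\}.$$

For a nominal disturbance $\lambda_0\in\Lambda_\omega$ and a noise level $\varepsilon\ge0$, the two problems of [14] become

$$\beta(\varepsilon)=\inf_{u\in S_U}\ \sup\{J(\lambda,u):\lambda\in\Lambda_\omega,\ d_\infty(\lambda,\lambda_0)\le\varepsilon\},\tag{$P_1$}$$

$$m_1(\lambda)=\inf_{u\in S_U}J(\lambda,u).\tag{$P_2$}$$

To speak of the speed of $\lambda$, one must tie $d$ to the operator. We require the stationary states $A(t,\cdot,\lambda)^{-1}g$ to be Lipschitz in $\lambda$, with values in $H$, for dense sets of $t$ and $g$. This can always be arranged without changing the topology of $E$. The answer is then the condition

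$$\int_0^1\frac{\omega(\tau)^2}{\tau^2}\,d\tau<\infty.\tag{D}$$

If (D) holds and $X$ is UMD, then under the hypotheses of section 3 the state and $m_1$ are continuous on $\Lambda_\omega$, and $\beta(\varepsilon)\to m_1(\lambda_0)$ as $\varepsilon\to0$ (theorem 5). If (D) fails, all three conclusions fail for a one-dimensional diffusion equation (theorem 6). Thus $\sqrt\tau\,|\log\tau|^{-\alpha}$ is admissible near zero exactly when $\alpha>1/2$, and $\omega(\tau)=o(\sqrt\tau)$ is not enough.

Both results come from theorem 3, a convergence criterion for operators that are merely measurable in time. In section 4 we also apply it to the homogenization example of [14], with a period that fluctuates in time.

## 2. Preliminaries

The real separable reflexive space $X$ is embedded densely and compactly in the Hilbert space $H$. The norms of $X,H,X^*$ are $\|\cdot\|,|\cdot|,\|\cdot\|_*$. Fix $2\le p<\infty$ and $q=p/(p-1)$. Put $\mathcal X=L^p(T,X)$ and $\mathcal X^*=L^q(T,X^*)$, with duality $((\cdot,\cdot))$, and

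$$W=\{y\in\mathcal X:\dot y\in\mathcal X^*\},\qquad \|y\|_W=\|y\|_{\mathcal X}+\|\dot y\|_{\mathcal X^*}.$$

The embedding $W\subset C(T,H)$ is continuous and $W\subset L^p(T,H)$ is compact [18]. Let $W_0=\{y\in W:y(0)=y(b)=0\}$. The space $X$ is *UMD* if the periodic Hilbert transform is bounded on $X$-valued $L^p$. By M. Riesz's theorem this holds for closed subspaces of $W^{1,p}(Z)$, hence in all the examples of [14].

Fix $c_1,c_2>0$. Let $\mathcal M$ be the class of maps $A:T\times X\to X^*$, measurable in $t$ and hemicontinuous in $x$, such that

$$\langle A(t,x)-A(t,y),x-y\rangle\ge c_1\|x-y\|^p,\qquad\|A(t,x)\|_*\le c_2(1+\|x\|^{p-1}).$$

We use the following standard facts [18]. Each $A(t)=A(t,\cdot)$ is bijective, and

$$\|A(t)^{-1}g-A(t)^{-1}g'\|\le C\|g-g'\|_*^{q-1},\qquad\|A(t)^{-1}g\|\le C(1+\|g\|_*)^{q-1}.\tag2$$

The superposition operator $A:\mathcal X\to\mathcal X^*$ is also bijective. For $h\in\mathcal X^*$ and $x_0\in H$, the problem $\dot x+Ax=h$, $x(0)=x_0$, has a unique solution in $W$. Bounded data give solutions bounded in $W$, uniformly over $\mathcal M$.

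As in [11, 14], $A_n(t)\xrightarrow{G}A(t)$ means that $A_n(t)^{-1}g\to A(t)^{-1}g$ weakly in $X$ for every $g\in X^*$. Suppose that

$$A_n,A\in\mathcal M,\qquad A_n(t)\xrightarrow{G}A(t)\ \text{ for a.e. }t.\tag3$$

It has been known since Colombini and Spagnolo [6] that (3) alone does not make the parabolic solutions converge. The general sufficient conditions known to us require the operators to be equicontinuous in time, uniformly or in the mean [6, 11, 13, 17, 19]. Equicontinuity can be avoided for periodic coefficients $a(z/\varepsilon,t/\varepsilon^k)$ with $k<2$ [3, 9]. The sensitivity analysis in [15] takes parabolic convergence as a hypothesis. In (1), neither equicontinuity nor periodicity is available.

Under (3), define the *correctors*

$$r_n(g)=A_n^{-1}g-A^{-1}g,\qquad g\in\mathcal X^*,$$

regarding elements of $X^*$ as constant functions. By (2), the sequence $r_n=r_n(g)$ satisfies

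$$\sup_n\|r_n(\cdot)\|\in L^p(T),\qquad r_n(t)\to0\text{ weakly in }X\text{ for a.e. }t.\tag4$$

Property (4) implies that $r_n\to0$ weakly in $\mathcal X$ and strongly in $L^p(T,H)$. We measure the time derivative of $r\in\mathcal X$ by the seminorm

$$\mathcal N(r)=\sup\{((\dot y,r)):y\in W_0,\ \|y\|_W\le1\},$$

and call a sequence $\{r_n\}$ *slow* if $\mathcal N(r_n)\to0$. Integration by parts gives

$$\mathcal N(r)\le\|r-v\|_{\mathcal X}+\|\dot v\|_{\mathcal X^*}\qquad\text{for all }v\in W.\tag5$$

## 3. Main results

The control space $Y$ is separable and reflexive. The first five hypotheses are essentially those of [14, theorem 4], for compact $E$.

$H(A)$: $A:T\times X\times E\to X^*$ satisfies

1. $A(\cdot,\cdot,\lambda)\in\mathcal M$ for all $\lambda\in E$;
2. $\|A(t,x,\lambda)-A(s,x,\lambda)\|_*\le\vartheta(|t-s|)(1+\|x\|^{p-1})$, with $\vartheta$ nondecreasing and $\vartheta(0+)=0$;
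3. $\lambda_n\to\lambda$ in $E$ implies $A(t,\cdot,\lambda_n)\xrightarrow GA(t,\cdot,\lambda)$ for all $t$.

$H(f)$: $f:T\times H\times E\to\mathcal L(Y,H)$ satisfies

1. $f(t,x,\lambda)u$ and $f(t,x,\lambda)^*v$ are measurable in $t$ and continuous in $\lambda$, for $u\in Y$, $v\in H$;
2. $\|f(t,x,\lambda)\|\le a_0(t)+c|x|^{2/q}$, with $a_0\in L^q(T)$;
3. $\|f(t,x,\lambda)-f(t,y,\lambda)\|\le k_0(t)|x-y|$, with $k_0\in L^1(T)$.

$H(U)$: $U$ is measurable, with nonempty closed convex values in the ball $\{\|u\|_Y\le M\}$.

$H_0$: $x_0:E\to H$ is continuous.

$H(L)$: $L:T\times H\times E\times Y\to\mathbf R$ is Borel, and

1. it is sequentially l.s.c. in $(x,\lambda,u)$ when $Y$ has its weak topology;
2. it is continuous in $(x,\lambda)$ and convex in $u$;
3. for each $r$ there is $\psi_r\in L^1(T)$ with $|L|\le\psi_r(t)$ for $|x|\le r$, $\|u\|_Y\le M$.

We give $S_U$ the weak$^*$ topology of $L^\infty(T,Y)$, in which it is compact and metrizable. Write $R(t,\lambda)=A(t,\cdot,\lambda)^{-1}$. The normalization of the metric is:

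$H(G)$: there are dense sets $T_0\subset T$ and $X_0^*\subset X^*$ such that $R(t,\cdot)g:E\to H$ is Lipschitz for each $t\in T_0$, $g\in X_0^*$.

The Lipschitz constant may depend on $t$ and $g$. Under $H(A)$, one obtains $H(G)$ by adding to $d$ the continuous pseudometric $\sum_i2^{-i}\min\{1,|R(t_i,\lambda)g_i-R(t_i,\mu)g_i|\}$, where $(t_i,g_i)$ enumerates a countable $T_0\times X_0^*$.

From $H(A)$ and (2) we have

$$\|R(t,\lambda)g-R(s,\lambda)g\|\le C_g\,\vartheta(|t-s|)^{q-1}.\tag6$$

Hence $(t,\lambda,g)\mapsto R(t,\lambda)g$ is continuous into $H$. For fixed $x$, the map $(t,\lambda)\mapsto A(t,x,\lambda)$ therefore has a closed graph, and so it is Borel. Consequently $A_\lambda(t,x)=A(t,x,\lambda(t))$ belongs to $\mathcal M$ for every $\lambda\in\Lambda$.

Our necessity results use one more hypothesis, on the sequence in (3).

$H(P)$: each $A_n(t,\cdot)$ is the Gateaux derivative of a function $\Phi_n(t,\cdot)$ that is positively homogeneous of degree $p$, and for a fixed $c_3$,

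$$\|A_n(t,x)-A_n(t,y)\|_*\le c_3(\|x\|+\|y\|)^{p-2}\|x-y\|.$$

We begin by localizing slowness in time.

**Proposition 1.** *(a) If $\{r_n\}$ is slow and satisfies (4), then $\int_I\langle\dot y_n,r_n\rangle dt\to0$ for every interval $I\subset T$ and every bounded sequence $\{y_n\}\subset W$. In particular, $\{1_Ir_n\}$ is slow.*

*(b) If (3) holds and $\{r_n(g)\}$ is slow for all $g$ in a dense subset of $X^*$, then it is slow for all $g\in\mathcal X^*$.*

**Proof.** (a) Let $\varphi\in C_c^1(\operatorname{int}I)$, $0\le\varphi\le1$. Then

$$\int_I\langle\dot y_n,r_n\rangle dt=\Big(\Big(\frac{d}{dt}(\varphi y_n),r_n\Big)\Big)-\int_T\dot\varphi\,(y_n,r_n)\,dt+\int_T(1_I-\varphi)\langle\dot y_n,r_n\rangle dt.$$

The first term tends to zero by slowness, and the second because $r_n\to0$ in $L^p(T,H)$. By (4) and Hölder's inequality, the third tends to zero uniformly in $n$ as $\varphi\to1_I$ a.e.

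(b) For a step function $g=\sum1_{I_j}g_j$ with values in the dense set, $r_n(g)=\sum1_{I_j}r_n(g_j)$ is slow by (a). Such functions are dense in $\mathcal X^*$, and (2) gives $\|r_n(g)-r_n(g')\|_{\mathcal X}\le C\|g-g'\|_{\mathcal X^*}^{q-1}$. Q.E.D.

Half a time derivative with values in $H$ controls $\mathcal N$. The use of the Hilbert transform below is a classical device; see Kaplan [10].

**Proposition 2.** *If $X$ is UMD, then $\mathcal N(r)\le C[r]$ for all $r\in\mathcal X$, where*

$$[r]^2=\int_T\int_T\frac{|r(t)-r(s)|^2}{|t-s|^2}\,ds\,dt.$$

**Proof.** Assume $[r]<\infty$. Extend $r$ to an even $2b$-periodic function. For a $2b$-periodic $v$ with Fourier coefficients $v_k$, put $|v|_{1/2}^2=\sum|k||v_k|^2$. Parseval's identity gives

$$|r|_{1/2}^2\le C\int_{-b}^b\int_{-b}^b\frac{|r(t+\tau)-r(t)|^2}{\tau^2}\,dt\,d\tau\le4C[r]^2,$$

where the last step holds because folding the circle onto $T$ does not increase distances. If $y$ is an $X$-valued trigonometric polynomial with Hilbert transform $\tilde y$, then

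$$2\pi|y|_{1/2}^2=\Big|\int_{-b}^b\langle\dot y,\tilde y\rangle dt\Big|\le C\|\dot y\|_{L^q(X^*)}\|y\|_{L^p(X)}.$$

Therefore

$$\Big|\int_{-b}^b\langle\dot y,r\rangle dt\Big|\le2\pi|y|_{1/2}|r|_{1/2}\le C[r]\big(\|y\|_{L^p(X)}+\|\dot y\|_{L^q(X^*)}\big).$$

Given $y\in W_0$, extend it by zero to $[-b,0]$, apply this inequality to its Fejér means, and pass to the limit. Q.E.D.

We can now state the criterion. For linear equations, earlier corrector results related to (ii) are in [5, 7].

**Theorem 3.** *Assume (3). Let $x\in W$, $h=\dot x+Ax$ and $w_n=A_n^{-1}Ax$. Consider the following statements.*

*(i) The sequence $r_n=w_n-x=r_n(Ax)$ is slow.*

*(ii) If $x_n\in W$ satisfy $\dot x_n+A_nx_n=h+e_n$, with $e_n\to0$ weakly in $L^q(T,H)$ and $x_n(0)\to x(0)$ in $H$, then $x_n\to x$ in $C(T,H)$ and $x_n-w_n\to0$ in $\mathcal X$.*

*(iii) The solutions of $\dot x_n+A_nx_n=h$, $x_n(0)=x(0)$, converge to $x$ in $L^p(T,H)$.*

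*Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). If $H(P)$ holds, the three statements are equivalent.*

**Proof.** Assume (i), and take $x_n$ as in (ii). The functions $v_n=x_n-x$ are bounded in $W$ and satisfy

$$\dot v_n+A_nx_n-A_nw_n=e_n.$$

Testing with $x_n-w_n=v_n-r_n$ gives

$$\tfrac12|v_n(t)|^2+c_1\int_0^t\|x_n-w_n\|^pds\le\tfrac12|v_n(0)|^2+\int_0^t\langle\dot v_n,r_n\rangle ds+\int_0^t(e_n,v_n-r_n)\,ds.$$

For each $t$, the first integral on the right tends to zero by proposition 1. So does the second, because $\{v_n-r_n\}$ is relatively compact in $L^p(T,H)$. Both are equicontinuous in $t$, by Hölder's inequality and the uniform integrability of $\|r_n\|^p$ and $|v_n-r_n|^p$. They therefore tend to zero uniformly, which proves (ii). Clearly (ii) implies (iii).

Now assume (iii) and $H(P)$, and put $g=Ax=A_nw_n$. Then $x_n\to x$ weakly in $W$, so $x_n(b)\to x(b)$ weakly in $H$. Hence

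$$\limsup((A_nx_n,x_n))=\limsup\big[((h,x_n))+\tfrac12|x(0)|^2-\tfrac12|x_n(b)|^2\big]\le((g,x)).$$

Integrating the strong monotonicity inequality along a segment gives, for a.e. $t$,

$$\Phi_n(t,x_n)\ge\Phi_n(t,w_n)+\langle g,x_n-w_n\rangle+\frac{c_1}p\|x_n-w_n\|^p.$$

By Euler's identity $p\,\Phi_n(t,y)=\langle A_n(t,y),y\rangle$, it follows that

$$c_1\|x_n-w_n\|_{\mathcal X}^p\le((A_nx_n,x_n))-((g,w_n))-p((g,x_n-w_n)).$$

Both $x_n$ and $w_n$ tend weakly to $x$ in $\mathcal X$, so the left side tends to zero. The inequality in $H(P)$ then yields $\dot v_n=A_nw_n-A_nx_n\to0$ in $\mathcal X^*$. We have obtained

$$\|r_n-v_n\|_{\mathcal X}+\|\dot v_n\|_{\mathcal X^*}\to0,\tag7$$

and (5) gives (i). Q.E.D.

We return to the control system.

**Proposition 4.** *If $H(A)$, $H(f)$, $H(U)$, $H_0$ and $H(L)$ hold, then (1) has a unique solution for every $(\lambda,u)\in\Lambda\times S_U$. Suppose also that $\lambda_n\to\lambda$ in $\Lambda$, and that $\{A_{\lambda_n}^{-1}g-A_\lambda^{-1}g\}$ is slow for a dense set of $g\in X^*$. Then, whenever $u_n\to u$ in $S_U$,*

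$$x(\lambda_n,u_n)\to x(\lambda,u)\text{ in }C(T,H),\qquad J(\lambda,u)\le\liminf J(\lambda_n,u_n).$$

*Moreover, $J(\lambda_n,u)\to J(\lambda,u)$ and $m_1(\lambda_n)\to m_1(\lambda)$.*

**Proof.** For $v\in C(T,H)$, let $\mathcal Kv$ solve $\dot x+A_\lambda x=f(\cdot,v,\lambda)u$, $x(0)=x_0(\lambda(0))$. Monotonicity gives

$$|\mathcal Kv(t)-\mathcal Kv'(t)|\le M\int_0^tk_0|v-v'|\,ds.$$

Thus $\mathcal K$ is a contraction of ratio $1/2$ for the norm $\sup_t|v(t)|\exp(-2M\int_0^tk_0)$. Its fixed point has norm at most twice that of $\mathcal K0$. The states are therefore bounded in $C(T,H)$, and then in $W$, uniformly in $(\lambda,u)$.

Let $x_n=x(\lambda_n,u_n)$. Every subsequence has a further subsequence converging to some $\hat x$ weakly in $W$ and a.e. in $H$. For $v\in L^p(T,H)$, dominated convergence gives

$$f(\cdot,x_n,\lambda_n)^*v\to f(\cdot,\hat x,\lambda)^*v\quad\text{in }L^1(T,Y^*).$$

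So $f(\cdot,x_n,\lambda_n)u_n\to f(\cdot,\hat x,\lambda)u$ weakly in $L^q(T,H)$. By proposition 1(b) and theorem 3, $x_n\to\mathcal K\hat x$ in $C(T,H)$. Hence $\hat x=\mathcal K\hat x=x(\lambda,u)$, and the whole sequence converges.

For the cost we use Balder's theorem [2, theorem 2.1]. Let $V$ be a separable Banach space, and let a measurable integrand $T\times V\times Y\to[0,\infty]$ be convex in its last variable and sequentially strong-weak l.s.c. on $V\times Y$. Then its integral is sequentially strong-weak l.s.c. on $L^1(T,V)\times L^1(T,Y)$.

Embed $E$ isometrically in $C(E)$, take $V=H\times C(E)$, and let $r$ bound all states in $C(T,H)$. Apply the theorem to $L+\psi_r$, extended by $+\infty$ outside $\{|x|\le r\}\times E\times\{\|u\|_Y\le M\}$. This gives the lower bound for $J$.

Dominated convergence gives $J(\lambda_n,u)\to J(\lambda,u)$, whence $\limsup m_1(\lambda_n)\le m_1(\lambda)$. The lower bound for $J$, applied to convergent subsequences of $1/n$-optimal controls, gives $\liminf m_1(\lambda_n)\ge m_1(\lambda)$. Q.E.D.

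**Theorem 5.** *If $X$ is UMD, hypotheses $H(A)$, $H(G)$, $H(f)$, $H(U)$, $H_0$, $H(L)$ hold, and $\omega$ satisfies (D), then:*

*(a) the state is continuous from $\Lambda_\omega\times S_U$ into $C(T,H)$;*

*(b) $(P_2)$ has a solution for each $\lambda\in\Lambda_\omega$, and $m_1$ is continuous on $\Lambda_\omega$;*

*(c) the suprema and the infimum in $(P_1)$ are attained, and $\beta(\varepsilon)\to m_1(\lambda_0)$ as $\varepsilon\to0$.*

**Proof.** Let $\lambda_n\to\lambda$ in $\Lambda_\omega$ and $g\in X_0^*$. For $t_0\in T_0$, the sequence

$$r_n^{t_0}(t)=R(t_0,\lambda_n(t))g-R(t_0,\lambda(t))g$$

satisfies (4). By $H(G)$,

$$|r_n^{t_0}(t)-r_n^{t_0}(s)|\le C_{t_0,g}\min\{\omega(|t-s|),\,d_\infty(\lambda_n,\lambda)\}.$$

Condition (D) and dominated convergence give $[r_n^{t_0}]\to0$. By proposition 2, $\{r_n^{t_0}\}$ is slow.

Divide $T$ into finitely many intervals $I_j$ of length at most $\delta$, and choose $t_j\in I_j\cap T_0$. The sequence $\sum_j1_{I_j}r_n^{t_j}$ is slow by proposition 1. By (6), its distance in $\mathcal X$ from $A_{\lambda_n}^{-1}g-A_\lambda^{-1}g$ is at most $C_g\vartheta(\delta)^{q-1}$. Since $\delta$ is arbitrary, proposition 4 applies. Together with the compactness of $S_U$, it gives (a) and (b).

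The set of disturbances in $(P_1)$ is compact by the Arzelà-Ascoli theorem, and $J(\cdot,u)$ is continuous on it. So each supremum is attained. The supremum is l.s.c. in $u$, so the infimum is attained too. Finally, if $u_0$ is optimal for $\lambda_0$, then

$$m_1(\lambda_0)\le\beta(\varepsilon)\le\sup\{J(\lambda,u_0):\lambda\in\Lambda_\omega,\ d_\infty(\lambda,\lambda_0)\le\varepsilon\}\to m_1(\lambda_0).$$

Q.E.D.

## 4. Applications

The first example shows that (D) is necessary. The other two concern homogenization. Throughout, $X=W_0^{1,p}(Z)$ with norm $\|Dx\|_p$, and $H=L^2(Z)$.

**(A)** Let $Z=(0,2\pi)$, and let $E=\{\lambda\in W^{1,\infty}(Z):|\lambda|\le1,\ |D\lambda|\le1/2\}$ with the supremum metric. This space is compact. Fix $x_0\in H\setminus\{0\}$, take $Y=H$, and consider

$$\left\{\begin{array}{c}\partial_tx-D\big((1+D\lambda(t,z))^{1-p}|Dx|^{p-2}Dx\big)=u\ \text{ on }T\times Z,\\ x(0)=x_0,\quad x|_{T\times\partial Z}=0,\quad\|u(t)\|_2\le1.\end{array}\right\}\tag8$$

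For $p=2$ this describes heat conduction in a rod of resistivity $1+D\lambda$. Let $\bar x$ be the state for $\lambda=0$, $u=0$. We take $\lambda_0=0$ and $L=|x-\bar x(t)|^2+|u|^2$.

The construction uses the bounded complex Riesz products of Salem and Zygmund [16]. We also need three classical inequalities for a trigonometric polynomial $Q$ [4, 20].

- *Bohr:* if all frequencies of $Q$ have modulus at least $m>0$, its mean-zero primitive is bounded by $\pi\|Q\|_\infty/(2m)$.
- *Bernstein:* if all frequencies have modulus at most $m$, then $\|Q'\|_\infty\le m\|Q\|_\infty$.
- *Zygmund:* if all frequencies are of the form $\pm4^j$, then $\|Q\|_p\le C_p\|Q\|_2$.

**Theorem 6.** *System (8) satisfies $H(A)$, $H(G)$, $H(f)$, $H(U)$, $H_0$ and $H(L)$. If the modulus $\omega$ violates (D), there are $\lambda_n\to0$ in $\Lambda_\omega$ with the following properties.*

*(a) For every $(h,y_0)\ne(0,0)$ in $\mathcal X^*\times H$, no subsequence of the solutions of $\dot x_n+A_{\lambda_n}x_n=h$, $x_n(0)=y_0$, converges in $L^p(T,H)$ to the solution for $\lambda=0$.*

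*(b) $\inf_{\varepsilon>0}\beta(\varepsilon)\ge\liminf m_1(\lambda_n)>0=m_1(0)$.*

**Proof.** *Step 1: the hypotheses.* Only $H(G)$ and $H(A)(3)$ need an argument. Note also that every sequence $A_{\lambda_n}$ satisfies $H(P)$. Put $\Gamma(s)=|s|^{q-2}s$. The functionals $g=-DG$, with $G$ a polynomial, are dense in $X^*$. For such $g$, the stationary state is $\Psi(\cdot,\lambda,c_\lambda)$, where

$$\Psi(z,\lambda,c)=\int_0^z(1+D\lambda)\,\Gamma(G+c)\,dz',\qquad\Psi(2\pi,\lambda,c_\lambda)=0.$$

We have $|c_\lambda|\le\|G\|_\infty$. For $c$ in this range, the functions $\Gamma(G+c)$ are uniformly bounded and have uniformly bounded variation. Integration by parts gives

$$|\Psi(z,\lambda,c)-\Psi(z,\mu,c)|\le C\,d(\lambda,\mu).$$

Since $\Gamma(G+c_\lambda)-\Gamma(G+c_\mu)$ has constant sign,

$$|\Psi(z,\mu,c_\lambda)-\Psi(z,\mu,c_\mu)|\le|\Psi(2\pi,\mu,c_\lambda)|=|\Psi(2\pi,\mu,c_\lambda)-\Psi(2\pi,\lambda,c_\lambda)|\le C\,d(\lambda,\mu).$$

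These two bounds prove $H(G)$. Then $H(A)(3)$ follows from (2) and density.

*Step 2: the amplitudes.* Put $k_j=4^j$ and $\tau_j=k_j^{-2}$. With $\omega'$ the right derivative, define

$$\gamma_j=k_j^{-1}\big(\omega'(\tau_j)-\omega'(\tau_{j-1})\big)\ge0,\qquad j\ge1.$$

Telescoping gives

$$\sum_j\frac{\gamma_j}{k_j}\min\{1,k_j^2\tau\}=\int_0^\tau\sum_{j:\,\tau_j>s}\big(\omega'(\tau_j)-\omega'(\tau_{j-1})\big)ds\le\int_0^\tau\omega'(s)\,ds=\omega(\tau).\tag9$$

Also $k_j^{-1}\omega'(\tau_j)=4^{-j}\omega'(1)+\sum_{l\le j}4^{l-j}\gamma_l$. If $\sum\gamma_j^2$ were finite, we would get

$$\int_0^1\omega'(s)^2ds\le16\sum_{j\ge1}\tau_j\,\omega'(\tau_j)^2<\infty,$$

and Hardy's inequality would give (D). So $\sum\gamma_j^2=\infty$. For each $n$ we can therefore choose $n'\ge n$ and numbers $\delta_j$, depending on $n$, such that

$$0\le\delta_j\le\gamma_j\quad(n\le j\le n'),\qquad\sum_{j=n}^{n'}\delta_j^2=1.$$

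Sums over $j$ in steps 3 and 4 have this range.

*Step 3: the disturbances.* Put

$$\theta_j=k_jz+k_j^2t,\qquad P_j=\prod_{n\le l<j}(1+i\delta_l\cos\theta_l),\qquad Q_j=\delta_j\cos\theta_j\operatorname{Re}P_j.$$

Then $|P_j|\le\sqrt e$ and $\sum Q_j=\operatorname{Im}P_{n'+1}$. The $z$-frequencies of $Q_j$ have modulus at least $2k_j/3$, and its $t$-frequencies have modulus at most $2k_j^2$.

Let $V_j$ be the mean-zero primitive of $Q_j$ in $z$. As $3\pi\sqrt e/4<4$, the inequalities of Bohr and Bernstein give

$$|V_j|\le4\delta_j/k_j,\qquad|\partial_tV_j|\le8\delta_jk_j.$$

Define $\lambda_n=\frac18\sum V_j$. Then $|\lambda_n|\le4^{-n}$ and $|D\lambda_n|\le\sqrt e/8<1/2$. By (9),

$$|\lambda_n(t,z)-\lambda_n(s,z)|\le\sum\frac{\delta_j}{k_j}\min\{1,k_j^2|t-s|\}\le\omega(|t-s|).$$

Thus $\lambda_n\to0$ in $\Lambda_\omega$.

*Step 4: the correctors are not slow.* Let $0\ne x\in W$, $w_n=A_{\lambda_n}^{-1}A_0x$ and $r_n=w_n-x$. With $G=|Dx|^{p-2}Dx$, there are numbers $c_n(t)$ such that

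$$Dw_n=(1+D\lambda_n)(Dx+v_n),\qquad v_n=\Gamma(G+c_n(t))-\Gamma(G).$$

The function $v_n(t,\cdot)$ has constant sign, while $Dw_n$ and $Dx$ have mean zero in $z$. Since $D\lambda_n(t,\cdot)\to0$ weakly$^*$,

$$\int_Z|v_n|\,dz\le2\Big|\int_ZD\lambda_n\,Dx\,dz\Big|\to0\qquad\text{for a.e. }t.$$

As $\Gamma$ is strictly increasing, $c_n(t)\to0$. As it is uniformly continuous, $v_n(t,\cdot)\to0$ uniformly. Moreover $\|v_n(t)\|_p\le2\|w_n(t)\|+\|x(t)\|$. By (4) and dominated convergence,

$$Dr_n-D\lambda_n\,Dx\to0\quad\text{in }L^p(T\times Z).\tag{10}$$

Put $F_n=\sum\delta_jk_j^{-2}\sin\theta_j$ and $S_n=\partial_tF_n=\sum\delta_j\cos\theta_j$. Both $F_n$ and $DF_n$ tend to zero uniformly. By Zygmund's inequality, $S_n$ and $D^2F_n$ are bounded in $L^p(Z)$, uniformly in $n$ and $t$. So for $\phi\in C_c^\infty((0,b)\times Z)$, the functions $y_n=D(\phi F_n)$ are bounded in $W_0$. By (10),

$$((\dot y_n,r_n))=-\iint\phi\,Dx\;S_nD\lambda_n\,dz\,dt+o(1).$$

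An integer has at most one representation $\sum\epsilon_jk_j$ with $\epsilon_j\in\{0,\pm1\}$. Hence the only term of $D\lambda_n$ with $z$-frequencies $\pm k_j$ is $\frac18\delta_j\cos\theta_j$. For each $t$, the function $S_nD\lambda_n$ therefore has mean $\frac1{16}\sum\delta_j^2=\frac1{16}$ in $z$. It is $2\pi/k_n$-periodic in $z$ and uniformly bounded in $L^2(Z)$, so it tends weakly to $1/16$ in $L^2(T\times Z)$. Thus

$$((\dot y_n,r_n))\to-\frac1{16}\iint\phi\,Dx\,dz\,dt,$$

which is nonzero for a suitable $\phi$. Hence $\liminf\mathcal N(r_n)>0$. Theorem 3, applied to subsequences, proves (a).

*Step 5: the values.* Clearly $m_1(0)=0$. Suppose that $J(\lambda_n,u_n)\to0$ along a subsequence. By monotonicity,

$$\sup_t|x(\lambda_n,u_n)(t)-x(\lambda_n,0)(t)|\le\int_T|u_n|\,dt\to0.$$

So $x(\lambda_n,0)\to\bar x$ in $L^2(T,H)$, and also in $L^p(T,H)$ because the states are bounded in $C(T,H)$. This contradicts (a), and so $\liminf m_1(\lambda_n)>0$. Finally, $\beta(\varepsilon)\ge m_1(\lambda_n)$ as soon as $4^{-n}\le\varepsilon$. Q.E.D.

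**Remark.** For $k\ge1$, the periodic disturbances $(2n)^{-1}\sin(nz+n^kt)$ have the common modulus $\tau^{1/k}$. For this modulus, (D) is the classical restriction $k<2$ of [3]. The logarithmic threshold comes from the accumulation of many scales. Condition (D) also occurs in a different problem, the absolute continuity of caloric measure on a moving boundary; see Lewis and Silver [12].

**(B)** Let $Z\subset\mathbf R^N$ be a smooth bounded domain, $K$ the unit cube and $E=[0,1]$. We let the period in example (C) of [14] vary in time:

$$\left\{\begin{array}{c}\partial_tx_n-\operatorname{div}a\big(z/\lambda_n(t),Dx_n\big)=h\ \text{ on }T\times Z,\\ x_n(0)=x_0,\quad x_n|_{T\times\partial Z}=0.\end{array}\right\}\tag{11}$$

$H(a)$: $a(y,\xi)$ is measurable and $K$-periodic in $y$, and for some $c,c'>0$,

1. $a(y,\cdot)$ is the gradient of a function positively homogeneous of degree $p$;
2. $(a(y,\xi)-a(y,\xi'))\cdot(\xi-\xi')\ge c|\xi-\xi'|^p$;
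3. $|a(y,\xi)-a(y,\xi')|\le c'(|\xi|+|\xi'|)^{p-2}|\xi-\xi'|$;
4. the mean-zero solution $\chi(\cdot,\xi)\in W^{1,p}_{per}(K)$ of $\operatorname{div}_ya(y,\xi+D_y\chi)=0$ is nonzero for some $\xi$.

Put $\hat a(\xi)=\int_Ka(y,\xi+D_y\chi)\,dy$. The operators $A(x,\lambda)=-\operatorname{div}a(z/\lambda,Dx)$ for $\lambda>0$, and $A(x,0)=-\operatorname{div}\hat a(Dx)$, satisfy $H(A)$. At $\lambda=0$ this is the elliptic homogenization theorem [8]. At $\lambda>0$ it follows from (2) and the continuity of dilations in $L^q_{loc}$.

Let $\lambda_n:T\to(0,1]$ be Borel functions tending uniformly to zero. We say that $\{\lambda_n\}$ *preserves the homogenized equation* if, for all $h\in\mathcal X^*$ and $x_0\in H$, the solutions of (11) converge in $L^p(T,H)$ to the solution of the same problem with flux $\hat a$. Extend $\lambda_n$ by the value $\lambda_n(b)$ for $t>b$.

**Theorem 7.** *If $H(a)$ holds, then such a sequence $\{\lambda_n\}$ preserves the homogenized equation if and only if, for every $\ell>0$,*

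$$\Delta_n(t,s)=\frac1{\lambda_n(t+s\lambda_n(t)^2)}-\frac1{\lambda_n(t)}\to0\quad\text{in measure on }T\times(0,\ell).\tag{12}$$

*In that case $m_1(\lambda_n)\to m_1(0)$ for all control data satisfying $H(f)$, $H(U)$, $H_0$ and $H(L)$.*

**Proof.** *Step 1: the elliptic corrector.* Fix $g\in X^*$. For $\mu\ge1$, put

$$w=A(\cdot,0)^{-1}g,\qquad r(\mu)=A(\cdot,1/\mu)^{-1}g-w,\qquad\hat w(z,y)=\chi(y,Dw(z)).$$

Write $e_k(y)=e^{2\pi ik\cdot y}$, and let $\hat w_k(z)$ be the Fourier coefficients of $\hat w(z,\cdot)$; thus $\hat w_0=0$. Using Fejér means, we can approximate $\hat w$ in $L^p(Z,W^{1,p}_{per}(K))$ by real finite sums $\psi=\sum\psi_k(z)e_k(y)$, with $\psi_k\in C_c^\infty(Z)$ and $\psi_k=0$ whenever $\hat w_k=0$.

Given $\eta>0$, we claim that such a $\psi$ can be chosen within $\eta$ of $\hat w$, and so that

$$\limsup_{\mu\to\infty}\|r(\mu)-\rho(\mu)\|\le\eta,\qquad\text{where }\rho(\mu)(z)=\mu^{-1}\psi(z,\mu z).\tag{13}$$

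This is the usual two-scale argument [1], which we recall. Take $v\in C_c^\infty(Z)$, and put $\xi_0=Dw+D_y\hat w$ and $\xi_1=Dv+D_y\psi$. By two-scale compactness, every sequence $\mu\to\infty$ has a subsequence along which $D(w+r(\mu))$ two-scale converges to some $\xi_2=Dw'+D_y\hat w'$. Here $w'\in X$, $\hat w'\in L^p(Z,W^{1,p}_{per}(K))$ and $\|\xi_2\|_p\le C_g$. Along it, strong monotonicity gives

$$\begin{aligned}c\limsup\|w+r(\mu)-v-\rho(\mu)\|^p&\le\langle g,w'-v\rangle-\iint_{Z\times K}a(y,\xi_1)\cdot(\xi_2-\xi_1)\\&=\iint_{Z\times K}\big(a(y,\xi_0)-a(y,\xi_1)\big)\cdot(\xi_2-\xi_1).\end{aligned}$$

The equality uses the equations for $w$ and $\chi$. The last integral is small when $(v,\psi)$ is close to $(w,\hat w)$, uniformly over the subsequences. This proves (13).

For $k\ne0$ and $\phi\in C_c^\infty(Z)$, differentiation and integration by parts give

$$\|\phi e_{\mu k}\|\le C\mu,\qquad\|\phi e_{\mu k}\|_*\le C/\mu.\tag{14}$$

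Applying these bounds to $\rho$ and $d\rho/d\mu$, we get

$$\|\rho(\mu)\|\le C,\qquad\|\rho(\mu)-\rho(\nu)\|\le C\min\{1,|\mu-\nu|\},\qquad\|\rho(\mu)\|_*\le C\mu^{-2}.\tag{15}$$

With $\mu_n=1/\lambda_n$, the corrector of section 2 is $r_n(g)(t)=r(\mu_n(t))$.

*Step 2: sufficiency.* Assume (12). By proposition 1(b), theorem 3 and proposition 4, it suffices to show that $\{r_n(g)\}$ is slow. By (13), it is enough to show this for $\rho_n=\rho\circ\mu_n$, with $\psi$ fixed.

Fix $\ell\ge4$ and put

$$\Theta_n(t)=\frac1\ell\int_0^\ell\min\{1,|\Delta_n(t,s)|\}\,ds.$$

Then $\Theta_n\to0$ in measure. Choose $\delta_n\to0$ and compact sets $T_n\subset T$, with $|T\setminus T_n|\to0$, such that $\inf_{T_n}\lambda_n>0$ and

$$\Theta_n(t)\le\delta_n,\qquad t+\ell\lambda_n(t)^2\le b\qquad\text{for }t\in T_n.$$

Cover $T_n$ by finitely many disjoint intervals $I_j=[t_j,t_j+\ell\lambda_n(t_j)^2)$, taking each $t_j$ to be the first point of $T_n$ not yet covered. Let $\kappa(s)=\min\{1,s/\sqrt\ell,(\ell-s)/\sqrt\ell\}$, and define

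$$\sigma_n(t)=\kappa\big((t-t_j)\mu_n(t_j)^2\big)\,\rho_n(t_j)\ \text{ on }I_j,\qquad\sigma_n=0\ \text{ elsewhere}.$$

Then $\sigma_n\in W$, and (15) gives

$$\|\dot\sigma_n(t)\|_*\le C\ell^{-1/2},\qquad\|\rho_n-\sigma_n\|_{\mathcal X}^p\le C|T\setminus T_n|+C\sum_j|I_j|\big(\Theta_n(t_j)+\ell^{-1/2}\big).$$

By (5), $\limsup\mathcal N(\rho_n)\le C\ell^{-1/(2p)}$, with $C$ independent of $\ell$. Let $\ell\to\infty$.

*Step 3: correctors with different periods are separated.* Take $\xi$ as in $H(a)(4)$, a function $w\in C_c^\infty(Z)$ with $Dw=\xi$ on a ball, and $g=A(w,0)$. Then $\hat w\ne0$. Choose $k$ of least length with $\hat w_k\ne0$.

For a complex $\phi\in C_c^\infty(Z)$, put $\zeta_\mu=\mu\phi e_{-\mu k}$. By (14), $\|\zeta_\mu\|_*\le C$ and $\|\zeta_\mu\|\le C\mu^2$. We claim that, as $\mu\to\infty$ and uniformly in $\nu\ge\mu$,

$$\int_Zr(\nu)\zeta_\mu\,dz=\frac\mu\nu\int_Z\hat w_k\,\phi\,e_{(\nu-\mu)k}\,dz+o(1).\tag{16}$$

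Indeed, by (13), replacing $r(\nu)$ by $\rho(\nu)$ costs at most $C\eta$ in the limit, with $C$ independent of $\psi$. Next,

$$\int_Z\rho(\nu)\zeta_\mu\,dz=\frac\mu\nu\sum_l\int_Z\psi_l\,\phi\,e_{\nu l-\mu k}\,dz.$$

Every $l$ occurring here has $|l|\ge|k|$, so $(l-k)\cdot l\ge0$ and $|\nu l-\mu k|\ge\mu|l-k|$. The terms with $l\ne k$ therefore tend to zero. Replacing $\psi_k$ by $\hat w_k$ costs another $C\eta$, and (16) follows.

Fix $\delta>0$. The Fourier transform of the nonzero, nonnegative function $|\hat w_k|^2$ is continuous and vanishes at infinity. Away from the origin, its modulus is strictly less than its value at the origin. Hence

$$\sup_{\sigma\ge\delta}\Big|\int_Z|\hat w_k|^2e_{\sigma k}\,dz\Big|<\int_Z|\hat w_k|^2dz.$$

Choose $\phi$ close enough in $L^2(Z)$ to the complex conjugate of $\hat w_k$. Then (16) provides $c_\delta>0$ such that

$$\Big|\int_Z(r(\nu)-r(\mu))\zeta_\mu\,dz\Big|\ge c_\delta\qquad\text{for all large }\mu\text{ and all }\nu\ge\mu+\delta.\tag{17}$$

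*Step 4: necessity.* Suppose that $\{\lambda_n\}$ preserves the homogenized equation. The operators $A_{\lambda_n}$ satisfy $H(P)$. Applying (7) to the stationary solution $x\equiv w$, we obtain $v_n\in W$ such that

$$\alpha_n(t)=\|r(\mu_n(t))-v_n(t)\|+\|\dot v_n(t)\|_*$$

tends to zero in $L^q(T)$.

Let $n$ be large, $t\le b-\ell\sup\lambda_n^2$, $0<s<\ell$ and $t'=t+s\lambda_n(t)^2$. If $|\Delta_n(t,s)|\ge\delta$, use (17) with $\mu$ the smaller and $\nu$ the larger of $\mu_n(t)$ and $\mu_n(t')$. The two bounds on $\zeta_\mu$ give

$$c_\delta\le C\Big(\alpha_n(t)+\alpha_n(t')+\lambda_n(t)^{-2}\int_t^{t'}\alpha_n\Big).$$

Integrating over these $s$, we find

$$c_\delta\,\big|\{s\in(0,\ell):|\Delta_n(t,s)|\ge\delta\}\big|\le C_{\ell,\delta}\big(\alpha_n(t)+\alpha_n^*(t)\big),$$

where $\alpha_n^*$ is the Hardy-Littlewood maximal function of $\alpha_n$. Since $q>1$, the right side tends to zero in $L^q(T)$. This proves (12). Q.E.D.

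**(C)** We finish by testing (12) on specific kinds of noise. Fix a deterministic sequence $\varepsilon_n\downarrow0$. In each case we discard the finitely many $n$ for which $\lambda_n$ leaves $(0,1]$.

**Theorem 8.** *If $H(a)$ holds, then:*

*(a) the homogenized equation is preserved if $\lambda_n\to0$ uniformly and the total variation of $\lambda_n$ tends to zero;*

*(b) it is not preserved by $\lambda_n(t)=\varepsilon_n+\delta\varepsilon_n^2\sin(t/\varepsilon_n^2)$, however small the Lipschitz constant $\delta>0$;*

*(c) it is preserved by $\lambda_n=\varepsilon_ne^{B}$ if $B$ has modulus of continuity $o(\sqrt\tau)$;*

*(d) almost surely it is not preserved by $\lambda_n=\varepsilon_ne^{\sigma B}$, if $B$ is a standard Brownian motion and $\sigma>0$.*

**Proof.** Write $t'=t+s\lambda_n(t)^2$, with $0<s<\ell$.

(a) Fix $\delta>0$. By the weak type maximal inequality, for $t$ outside a set of measure at most $C\delta^{-1}\operatorname{Var}\lambda_n$, we have $|\lambda_n(t+\tau)-\lambda_n(t)|\le\delta\tau$ for all $\tau>0$. For these $t$ and large $n$, $|\Delta_n(t,s)|\le2\delta\ell$. This gives (12).

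(b) Here $\Delta_n(t,s)=\delta\sin(t/\varepsilon_n^2)-\delta\sin(t/\varepsilon_n^2+s)+o(1)$ uniformly, so (12) fails.

(c) We have $\Delta_n=\lambda_n(t)^{-1}(e^{B(t)-B(t')}-1)$, and $B(t)-B(t')=o(\lambda_n(t))$ uniformly.

(d) Define $\lambda_n$ by the same formula for $t>b$, which does not affect (12). The variable

$$\mathcal G_n(t,s)=\frac{B(t')-B(t)}{\sqrt s\,\lambda_n(t)}=-\frac{\log(1+\lambda_n(t)\Delta_n(t,s))}{\sigma\sqrt s\,\lambda_n(t)}$$

is standard normal and independent of the past $\mathcal F_t$ of $B$, because $t'-t$ is $\mathcal F_t$-measurable. Put

$$\Xi_n=\int_T\int_0^1\min\{1,|\mathcal G_n(t,s)|\}\,ds\,dt.$$

On every path satisfying (12), $\Xi_n\to0$. However, the expectation of $\Xi_n$ is a positive constant.

For $t_1<t_2$, the variable $\mathcal G_n(t_1,s_1)$ agrees with an $\mathcal F_{t_2}$-measurable variable outside an event whose probability tends to zero. The covariance of the integrands at $(t_1,s_1)$ and $(t_2,s_2)$ therefore tends to zero. By dominated convergence, so does the variance of $\Xi_n$. Thus $\Xi_n$ tends in probability to a positive constant, and (12) has probability zero. Q.E.D.
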